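\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}

\title{The Step-Size Region of Stochastic Primal-Dual Three Operator Splitting,
with Extension to Regularization-by-Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which step sizes are admissible for the TOS-SPDHG algorithm of Tang,
Ehrhardt and Sch\"onlieb. Let $\ell=\tau L$ be the primal step size times the
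smoothness constant, and let $\gamma$ be the usual SPDHG step-size product. The known
ergodic $O(1/K)$ rate requires $\ell+\gamma<1$. We prove this rate in a stronger form,
together with almost sure convergence of the iterates, on a much larger region and for
arbitrary sampling. For uniform serial sampling of $n$ blocks and $1\le\ell<2$, we show
that the boundary of the admissible region is the ellipse
$(\ell+\gamma-1)^2+\gamma^2=1$, up to an error of at most $2/n$ in $\gamma$. For
$\ell<1$ we obtain a cubic curve. It is sharp in the same sense for a class of
regularization-by-denoising (RED) operators; for convex problems a gap of less than
$5\%$ remains there as $n\to\infty$.
\end{abstract}

\section{Introduction}

Variational models in tomographic imaging often have the three-composite form
\begin{equation}
 \min_x\ \sum_{i=1}^n f_i(A_ix)+g(x)+h(x),
\end{equation}
where the $A_i$ are linear maps between Euclidean spaces, $f_i$ and $g$ are proper,
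convex and lower semicontinuous, and $h$ is convex with an $L$-Lipschitz gradient,
$L>0$. Constraints are included in $g$ and $f_i$. With $(Ax)_i=A_ix$ and
$f^*(y)=\sum_if_i^*(y_i)$, the associated saddle-point problem is
\begin{equation}
 \min_x\max_y\ \Phi(x,y):=h(x)+g(x)+\la Ax,y\ra-f^*(y).
\end{equation}
We assume that it has a saddle point $(x^\star,y^\star)$.

The TOS-SPDHG algorithm of \citet{tang} adds a gradient step on $h$ to the stochastic
primal-dual hybrid gradient method (SPDHG) of \citet{cers}. Suppose for now that one
block is drawn per iteration, block $i$ with probability $p_i$, and that the step sizes
$\tau,\sigma_i$ are scalars. Put $\ell=\tau L$ and
$\gamma=\max_i\tau\sigma_i\|A_i\|^2/p_i$. The main theorem of \citet{tang} gives
\begin{equation}\label{rate}
 \E\big(\Phi(x_{(K)},y^\star)-\Phi(x^\star,y_{(K)})\big)=O(1/K)
\end{equation}
for the averaged iterates when $\ell+\gamma<1$.

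More is known in two special cases. For $h=0$ and $\gamma<1$, \citet{afc} proved almost
sure convergence and an $O(1/K)$ bound on the expected restricted gap, and \citet{gde}
proved almost sure convergence for arbitrary sampling. For $n=1$ the algorithm is that
of \citet{condat} and \citet{vu}, with the classical condition $\ell/2+\gamma<1$;
\citet{daiyan} show that deterministic ergodic gap bounds persist for $\tau>1/L$. When
$h=0$ and $n=1$, the sharp condition is $\gamma<4/3$ \citep{hmy,liyan,bug}. Other
randomized three-operator methods, which sample primal coordinates, are analysed by
\citet{fb}, \citet{lfp} and \citet{purecd}. We know of no earlier result that locates
the boundary of the step-size region when sampling and the smooth term are both present.

In this work we enlarge the region and bound it from outside. Define
\begin{equation}
 \gamma_E(\ell):=\tfrac12\Big(1-\ell+\sqrt{1+2\ell-\ell^2}\Big),\qquad 0<\ell<2,
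\end{equation}
the positive root of $(\ell+\gamma-1)^2+\gamma^2=1$. For $1\le\ell<2$ let
$\gamma_\star(\ell):=\gamma_E(\ell)$. For $0<\ell\le1$ let $\gamma_\star(\ell)$ be the
unique solution $\gamma\in[1/\sqrt2,1)$ of
\begin{equation}\label{cubic}
 \ell=\frac{4\gamma^2(1-\gamma)}{\gamma^2+(1-\gamma)^2}.
\end{equation}
Both definitions give $\gamma_\star(1)=1/\sqrt2$. We prove a stronger form of
\eqref{rate}, and almost sure convergence, whenever
$\gamma+2\max_ip_i<\gamma_\star(\ell)$. Conversely, for every $n\ge2$ and every
$\gamma>\gamma_E(\ell)+2/n$ we give a quadratic problem on which the expected gap is
unbounded. The curve is therefore asymptotically exact for $1\le\ell<2$, a range in
which the theorem of \citet{tang} admits no step size. We also give a region that is
valid for every sampling and contains $\ell/2+\gamma<1$ strictly.

\section{The stochastic primal-dual three operator splitting algorithm}

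Let $T$ and $S=\mathrm{diag}(S_1,\dots,S_n)$ be symmetric positive definite step-size
matrices. We write $\|x\|_M^2=\la Mx,x\ra$ and
$\prox_g^T(x)=\arg\min_z\{g(z)+\frac12\|z-x\|^2_{T^{-1}}\}$. Let $\bS_1,\bS_2,\dots$ be
independent copies of a random set $\bS\subseteq\{1,\dots,n\}$ with
$p_i=\mathbb P(i\in\bS)>0$. Put $P=\mathrm{diag}(p_1I,\dots,p_nI)$, $Q=P^{-1}$ and
$\bar p=\max_ip_i$, and let $I_\bS$ be the projection onto the blocks in $\bS$. As in
the theorem of \citet{tang}, the extrapolation parameter is $\theta=1$.
\begin{eqnarray*}
&&\textbf{TOS-SPDHG} - \text{Initialize } x^0,\ \ \bar y^0=y^0\in\dom f^*\\
&&\text{For } k=0,1,2,\dots\\
&&\left\lfloor\begin{array}{l}
 x^{k+1}=\prox_g^T\big(x^k-T(A^\top\bar y^k+\nabla h(x^k))\big)\\[2pt]
 y_i^{k+1}=\begin{cases}\prox_{f_i^*}^{S_i}(y_i^k+S_iA_ix^{k+1})&\text{if }i\in\bS_{k+1}\\
 y_i^k&\text{otherwise}\end{cases}\\[2pt]
 \bar y^{k+1}=y^{k+1}+Q(y^{k+1}-y^k)
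\end{array}\right.
\end{eqnarray*}
The ergodic sequences are $x_{(K)}=\frac1K\sum_{k=1}^Kx^k$ and
$y_{(K)}=\frac1K\sum_{k=1}^Ky^k$.

\subsection{Extension to RED priors}

\citet{tang} also propose, without a convergence analysis, the variant TOS-SPDHG-RED. It
replaces $\nabla h$ by $B=\nabla h+\alpha(I-\mathcal D)$, where $\mathcal D$ is a
denoiser and $\alpha>0$ \citep{red}. Since $B$ need not be a gradient, a
\emph{solution} now means a pair with
\begin{equation}\label{incl}
 -A^\top y^\star-B(x^\star)\in\partial g(x^\star),\qquad Ax^\star\in\partial f^*(y^\star).
\end{equation}
We shall treat continuous operators $B$ that satisfy
\begin{equation}\label{star}
 \la B(x)-B(x^\star),x-x^\star\ra\ge\tfrac1L\|B(x)-B(x^\star)\|^2\quad\text{for all }x.
\end{equation}
If $\nabla h$ is $L_h$-Lipschitz and
$\|\mathcal D(x)-\mathcal D(x^\star)\|\le\|x-x^\star\|$ for all $x$, then $\nabla h$ and
$\alpha(I-\mathcal D)$ satisfy \eqref{star} with constants $L_h$ and $2\alpha$. By the
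Cauchy--Schwarz inequality, $B$ then satisfies it with $L=L_h+2\alpha$. In particular
every nonexpansive denoiser is covered.

\section{Convergence Analysis for TOS-SPDHG}

Step-size conditions for arbitrary sampling are expressed through the expected separable
overapproximation (ESO), which we use in the form given by \citet{cers}.

\begin{definition}
The numbers $v_i>0$ are ESO parameters of an operator $C$ with blocks $C_i$ if
$\E\|\sum_{i\in\bS}C_i^\top z_i\|^2\le\sum_ip_iv_i\|z_i\|^2$ for all $z$.
\end{definition}

From now on
\[
 C:=S^{1/2}AT^{1/2},\qquad \ell:=L\|T\|,\qquad \gamma:=\max_i v_i/p_i,\qquad
 \Xi:=C^\top(QI_\bS-I),
\]
where the $v_i$ are ESO parameters of $C$. For serial sampling any $v_i\ge\|C_i\|^2$
will do, so this agrees with the introduction. The random operator $\Xi$ has mean zero,
and the ESO inequality with $z=Qd$ gives
\begin{equation}\label{eso}
 \|C^\top d\|^2+\E\|\Xi d\|^2=\E\|C^\top QI_\bS d\|^2\le\gamma\|d\|^2.
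\end{equation}

\subsection{Convergence analysis}

We work in the coordinates $T^{-1/2}(x-x^\star)$ and $S^{-1/2}(y-y^\star)$, again
called $x$ and $y$. Let $G$, $H$ and $F_i$ be the functions obtained from $g$, $h$ and
$f_i^*$ by subtracting their affine minorants at the saddle point, with slopes
$-A^\top y^\star-\nabla h(x^\star)$, $\nabla h(x^\star)$ and $A_ix^\star$, and then
changing coordinates. They are convex, nonnegative and zero at the origin. With
$F=\sum_iF_i$ we have
\[
 \Phi=G(x)+H(x)+\la Cx,y\ra-F(y)+\text{const},
\]
and the algorithm becomes TOS-SPDHG for $(G,H,F,C)$ with unit step sizes.

The $k$-th \emph{transition}, $k\ge1$, takes $(x,y)=(x^k,y^{k-1})$ to
$(x^+,y^+)=(x^{k+1},y^k)$. All these states lie in $\dom G\times\dom F$. Set
\begin{gather*}
 \hat y=\prox_F(y+Cx),\quad d=\hat y-y,\quad v=Cx-d\in\partial F(\hat y),\quad b=\nabla H(x),\\
 \Delta=y^+-y=I_\bS d,\quad \xi=C^\top Q\Delta=C^\top d+\Xi d,\quad \delta=x^+-x.
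\end{gather*}
The primal update says that
\begin{equation}\label{u}
 u^+:=-\delta-b-\xi-C^\top y^+\in\partial G(x^+).
\end{equation}
Within a transition, $\E$ is conditional on $(x,y)$. We split $\delta=a+\nu$ with
$a=\E\delta$, and put
\[
 r:=\la u^+,x^+\ra+\la b,x\ra+\la v,\hat y\ra .
\]
By convexity the three terms of $r$ are at least $G(x^+)$, $H(x)$ and $F(\hat y)$, so
they are nonnegative. Cocoercivity of $\nabla h$ gives
\begin{equation}\label{coco}
 \|b\|^2_{(LT)^{-1}}\le\la b,x\ra\le r.
\end{equation}

The proof rests on two lemmas. The first is the standard SPDHG estimate of \citet{cers},
written as an identity.

\begin{lemma}\label{lem1}
Let $W(x,y)=\|x\|^2+2\la Cx,y\ra+\|y\|_Q^2$. Then
\[
 \E W^+-W=-\E\|\delta\|^2-\|d\|^2-2\la C^\top d+b,a\ra-2\E\la\Xi d,\nu\ra-2\E r.
\]
\end{lemma}

Here and below a superscript $+$ on a function means evaluation at $(x^+,y^+)$. The
second lemma supplies the extra information that enlarges the region. It concerns a
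regularized gap function for the dual step, in the sense of \citet{fuku}, and the
augmented Lagrangian \citep{rock} without its smooth term:
\begin{align*}
 \psi(x,y)&:=\max_{y'}\big\{\la Cx,y'-y\ra-F(y')+F(y)-\tfrac12\|y'-y\|^2\big\},\\
 \cL(x,y)&:=G(x)+\la Cx,y\ra-F(y)+\psi(x,y).
\end{align*}
The choices $y'=y$ and $y'=0$ show that $\psi\ge0$ and $\cL\ge-\frac12\|y\|^2$.

\begin{lemma}\label{lem2}
For every realization of $\bS$,
\begin{align}
 \psi^+-\psi&\le\la C^\top d,\delta\ra+\tfrac12\|C\delta\|^2,\label{i1}\\
 \cL^+-\cL&\le-\|\delta\|^2+\tfrac12\|C\delta\|^2-\la b+\Xi d,\delta\ra+\|\Delta\|^2,\label{i2}\\
 H^+-H&\le\la b,\delta\ra+\tfrac12\|\delta\|_{LT}^2.\label{i3}
\end{align}
In addition,
\begin{equation}\label{i4}
 0\le-\E\|\nu\|^2-\E\la\Xi(I+P)d,\nu\ra .
\end{equation}
\end{lemma}

Inequalities between consecutive iterates also underlie the deterministic $4/3$ results
\citep{hmy,liyan,bug}. What matters here is that \eqref{i1} and \eqref{i2} survive a
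partial dual update, and that \eqref{i4} controls the noise $\nu$ separately from the
drift $a$. We weight the four inequalities by $\lambda,\mu,\kappa,\zeta$ in turn.

\begin{theorem}\label{main}
Suppose there are $\lambda,\mu,\kappa,\zeta\ge0$ such that, with
\[
 M:=(1+2\mu)I-(\lambda+\mu)C^\top C-\kappa LT,\qquad N:=M-\tfrac12(1+\mu-\kappa)^2LT,
\]
we have $N\succ0$, $CC^\top\prec Q-\mu I$, and, for all $d\ne0$,
\begin{equation}\label{cond}
 (1-\lambda)^2\|C^\top d\|^2_{N^{-1}}
 +\E\big\|\Xi\big((1+\mu+\zeta)I+\zeta P\big)d\big\|^2_{(M+2\zeta I)^{-1}}
 <\|d\|^2-2\mu\|d\|_P^2 .
\end{equation}
Then the iterates of TOS-SPDHG are bounded in mean square and converge almost surely to
a saddle point. Moreover, there is a random variable $Z\ge0$ with $\E Z<\infty$ such
that, almost surely,
\begin{equation}\label{gap}
 \Phi(x_{(K)},y')-\Phi(x',y_{(K)})\le\frac ZK\big(1+\|x'-x^\star\|+\|y'-y^\star\|\big)
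\end{equation}
simultaneously for all $K\ge1$, $x'\in\dom g$ and $y'\in\dom f^*$.
\end{theorem}

Inequality \eqref{gap} implies \eqref{rate}. It also gives the rate $O(1/K)$, both in
expectation and almost surely, for the supremum of the gap over any bounded set. The
weights occur only in the analysis, and the next statement eliminates them.

\begin{corollary}\label{cor}
The hypothesis of Theorem~\ref{main} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $T^{-1}\succ\frac L2I$, and $S^{1/2}A(T^{-1}-\frac L2I)^{-1/2}$ has ESO
parameters $\tilde v_i<p_i$.
\item[(b)] Either $\gamma<\frac23$ and $\ell<2-\frac32\gamma$, or $\frac23\le\gamma<1$
and $\ell<2(1-\gamma)(3\gamma-1)/\gamma$.
\item[(c)] $\ell<2$ and $\gamma+2\bar p<\gamma_\star(\ell)$.
\end{enumerate}
One can take $\kappa=0$ in (a), in (b), and in (c) when $\ell\le1$.
\end{corollary}

The hypothesis of \citet{tang} is (a) with $L$ in place of $L/2$. It implies (a), so
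their theorem is recovered for all step-size matrices and samplings. The weight $\kappa$
is the only one that uses values of $h$, which gives the extension to RED.

\begin{theorem}\label{thmred}
Replace $\nabla h$ by a continuous operator $B$ that satisfies \eqref{star} at some
solution of \eqref{incl}. Suppose that the hypothesis of Theorem~\ref{main} holds with
$\kappa=0$. Then the iterates are bounded in mean square. Almost surely they are bounded
and all their cluster points solve \eqref{incl}. If \eqref{star} holds at every solution,
they converge almost surely to a solution.
\end{theorem}

Our last result shows how far these conditions can be from necessary.

\begin{theorem}\label{sharp}
Consider uniform serial sampling of $n\ge2$ blocks, with $T=I$, $S=I$ and $L=\ell$.
\begin{enumerate}
\item[(a)] Let $0<\ell<2$ and $\bar\gamma>(1+2/n)\gamma_E(\ell)$. There are a problem
with $g=0$, $f^*=0$, $h$ convex quadratic and $n\max_i\|A_i\|^2\le\bar\gamma$, and an
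initial point, for which
\[
 \limsup_{K\to\infty}\big[\E\big(\Phi(x_{(K)},y^\star)-\Phi(x^\star,y_{(K)})\big)\big]^{1/K}>1 .
\]
\item[(b)] Let $0<\ell<1$ and $\bar\gamma>(1+2/n)\gamma_\star(\ell)$. There are a
problem with $g=0$, $f^*=0$, a continuous $B$ satisfying \eqref{star} at its unique
solution and $n\max_i\|A_i\|^2\le\bar\gamma$, and an initial point, for which the second
moment of $(x^k,y^{k-1})$ grows exponentially.
\end{enumerate}
\end{theorem}

Let $\gamma_n(\ell)$ be the supremum of those $\bar\gamma$ for which \eqref{rate} holds
on all convex problems with uniform serial sampling of $n\ge2$ blocks, $L\|T\|=\ell$ and
$\gamma\le\bar\gamma$. Since $\gamma_E\le1$, Corollary~\ref{cor}(c) and
Theorem~\ref{sharp}(a) give
$\gamma_\star(\ell)-2/n\le\gamma_n(\ell)\le\gamma_E(\ell)+2/n$. In particular,
\begin{equation}
 \boxed{\ \Big|\gamma_n(\ell)-\tfrac12\big(1-\ell+\sqrt{1+2\ell-\ell^2}\big)\Big|\le\frac2n
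 \qquad\text{for }1\le\ell<2.\ }
\end{equation}

\subsection{Convergence proof}

\paragraph{Proof of Lemma~\ref{lem1}.}
By \eqref{u},
\[
 \|x^+\|^2-\|x\|^2=2\la\delta,x^+\ra-\|\delta\|^2
 =-\|\delta\|^2-2\la u^++b+\xi,x^+\ra-2\la Cx^+,y^+\ra .
\]
Block $i$ is updated with probability $p_i$, and $d=Cx-v$. Hence
\[
 \E\|y^+\|_Q^2-\|y\|_Q^2=\|\hat y\|^2-\|y\|^2=2\la d,\hat y\ra-\|d\|^2
 =2\la Cx,y\ra+2\la C^\top d,x\ra-2\la v,\hat y\ra-\|d\|^2 .
\]
Add the two identities and use $\E\la b,x^+\ra=\la b,x+a\ra$ and
$\E\la\xi,x^+\ra=\la C^\top d,x+a\ra+\E\la\Xi d,\nu\ra$. \qed

\paragraph{Proof of Lemma~\ref{lem2}.}
Let $D_i=F_i(y_i)-F_i(\hat y_i)+\la v_i,d_i\ra$, which is nonnegative because
$v_i\in\partial F_i(\hat y_i)$. The maximum defining $\psi(x,y)$ is attained at
$\hat y$, so $\psi=\frac12\|d\|^2+\sum_iD_i$. In the maximum defining $\psi^+$, replace
$F(y')$ by its minorant $F(\hat y)+\la v,y'-\hat y\ra$ and maximize over $y'$. This gives
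\[
 \psi^+\le F(y^+)-F(\hat y)-\la v,y^+-\hat y\ra+\tfrac12\|Cx^+-v\|^2
 =\sum_{i\notin\bS}D_i+\tfrac12\|d+C\delta\|^2 .
\]
Therefore
\begin{equation}\label{psi}
 \psi^+-\psi\le\la C^\top d,\delta\ra+\tfrac12\|C\delta\|^2-\sum_{i\in\bS}D_i,
\end{equation}
which implies \eqref{i1}. Next, by \eqref{u} and $Cx=d+v$,
\begin{align*}
 G(x^+)-G(x)&\le\la u^+,\delta\ra=-\|\delta\|^2-\la b+\xi,\delta\ra-\la y^+,C\delta\ra,\\
 \la Cx^+,y^+\ra-\la Cx,y\ra&=\la y^+,C\delta\ra+\|\Delta\|^2+\la v,\Delta\ra,\\
 F(y)-F(y^+)&=\sum_{i\in\bS}D_i-\la v,\Delta\ra .
\end{align*}
Adding these three relations to \eqref{psi} cancels the $D_i$ and gives \eqref{i2}.
Inequality \eqref{i3} is the descent lemma for $h$.

For \eqref{i4}, apply monotonicity of $\partial G$ to two independent realizations of
$(x^+,u^+)$ from the same state. Taking expectations gives $\E\la u^+,\nu\ra\ge0$. Since
$C^\top(\Delta-\E\Delta)=\Xi Pd$, equation \eqref{u} gives
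$u^+-\E u^+=-\nu-\Xi(I+P)d$, and \eqref{i4} follows. \qed

\paragraph{Proof of Theorem~\ref{main}.}
\emph{Step 1: descent.} Put
\[
 V:=W+2\lambda\psi+2\mu\cL+2\kappa H\ \ge\ \|x\|^2+2\la Cx,y\ra+\la(Q-\mu I)y,y\ra .
\]
The right side is a positive definite form because $CC^\top\prec Q-\mu I$, and so is
$W$. Add to Lemma~\ref{lem1} the expectations of \eqref{i1}--\eqref{i4}, multiplied by
$2\lambda$, $2\mu$, $2\kappa$ and $2\zeta$. As $\E\|\Delta\|^2=\|d\|_P^2$, we obtain
\[
 \E V^+\le V-2\E r+2\|b\|^2_{(LT)^{-1}}-\mathcal Q,
\]
where
\begin{align*}
 \mathcal Q={}&2\|b\|^2_{(LT)^{-1}}+2(1+\mu-\kappa)\la a,b\ra+\|a\|_M^2+2(1-\lambda)\la a,C^\top d\ra\\
 &+\E\|\nu\|^2_{M+2\zeta I}+2\E\big\la\nu,\Xi\big((1+\mu+\zeta)I+\zeta P\big)d\big\ra
 +\|d\|^2-2\mu\|d\|_P^2 .
\end{align*}
Regard $\mathcal Q$ as a quadratic form in free variables $(b,a,\nu,d)$, where $\nu$
ranges over the finite-dimensional space of functions on the support of $\bS$.
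Minimizing over $b$ replaces the first three terms by $\|a\|_N^2$. Since
$M+2\zeta I\succeq N\succ0$, we may then minimize over $a$ and $\nu$. What remains is
the right side of \eqref{cond} minus its left side. Thus $\mathcal Q$ is positive
definite, and for some fixed $c_0\in(0,1]$,
\[
 \mathcal Q\ge2c_0\big(\|b\|^2_{(LT)^{-1}}+\E\|\delta\|^2+\|d\|^2\big).
\]
With \eqref{coco} this yields
\begin{equation}\label{descent}
 \E V^+\le V-2c_0\,\E\big(r+\|\delta\|^2+\|d\|^2\big).
\end{equation}
Index the quantities of the $k$-th transition by $k$, and take full expectations from now
on. The sequence $V_k=V(x^k,y^{k-1})$ is a nonnegative supermartingale with finite
deterministic $V_1$, and
\begin{equation}\label{sum}
 \sum_{k\ge1}\E\big(r_k+\|\delta^k\|^2+\|d^k\|^2\big)\le\frac{V_1}{2c_0}.
\end{equation}
So the iterates are bounded in mean square and $V_k$ converges almost surely. The
maximal inequality $\mathbb P(\sup_kV_k\ge t)\le V_1/t$ also gives
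\begin{equation}\label{sup}
 \E\sup_k\big(\|x^k\|+\|y^k\|\big)<\infty .
\end{equation}

\emph{Step 2: convergence of the iterates.} Almost surely the states are bounded and
$\delta^k,d^k\to0$, hence also $\Delta^k,\xi^k\to0$. Pass to the limit in \eqref{u} and
in $Cx-d\in\partial F(y+d)$ along a convergent subsequence. Subdifferentials have closed
graphs, so every cluster point is a saddle point.

By monotonicity of $\partial g$ and $\partial f^*$ and cocoercivity of $\nabla h$, the
vector $\nabla h(x^\star)$ is the same at all saddle points. Consequently, if we centre
the construction at another saddle point $w'$, the functions $\psi$, $\cL$ and $H$ change
only by constants as functions of the state $w=(x,y)$, while $W(w)$ becomes $W(w-w')$.
Both versions of $V_k$ converge almost surely. Subtracting them shows that
$\la(x^k,y^{k-1}),w'\ra_W$ converges almost surely, where $\la\cdot,\cdot\ra_W$ is the
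inner product of the form $W$. Apply this to finitely many saddle points that span the
linear hull of the saddle set. Almost surely, the difference of any two cluster points
lies in this hull and is $W$-orthogonal to it. Hence it is zero.

\emph{Step 3: the gap.} We have
$\E F_i(y_i^k)=(1-p_i)\E F_i(y_i^{k-1})+p_i\E F_i(\hat y_i^k)$. Summing over $k$ gives
\[
 \sum_{k\ge1}\E F(y^k)\le\sum_i(p_i^{-1}-1)F_i(y_i^0)+\sum_{k\ge1}\E F(\hat y^k).
\]
Since $G(x^{k+1})+H(x^k)+F(\hat y^k)\le r_k$, the variable
$Z_0:=\sum_{k\ge1}\big(G(x^k)+H(x^k)+F(y^k)\big)$ satisfies
\[
 \E Z_0\le G(x^1)+\sum_i(p_i^{-1}-1)F_i(y_i^0)+\frac{V_1}{2c_0}.
\]
By convexity this already gives \eqref{rate}, with constant $\E Z_0$.

For general $(x',y')$, the subgradient inequalities and $F,G,H\ge0$ give
\begin{align*}
 \la Cx,y'\ra-F(y')&\le\la d,y'\ra+\la v,\hat y\ra,\\
 -G(x')-H(x')-\la Cx',y^+\ra&\le\la\delta+\xi,x'\ra+\la u^+,x^+\ra+\la b,x\ra
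\end{align*}
in every transition. Sum over $k\le K$ and use convexity and concavity of $\Phi$:
\[
 K\big(\Phi(x_{(K)},y')-\Phi(x',y_{(K)})\big)\le Z_0+\sum_{k\ge1}r_k
 +\Big\la\sum_{k=1}^Kd^k,y'\Big\ra+\Big\la\sum_{k=1}^K(\delta^k+\xi^k),x'\Big\ra .
\]
The two sums are
\begin{align*}
 \sum_{k=1}^K(\delta^k+\xi^k)&=x^{K+1}-x^1+C^\top Q(y^K-y^0),\\
 \sum_{k=1}^Kd^k&=Q(y^K-y^0)-\sum_{k=1}^K(QI_{\bS_k}-I)d^k .
\end{align*}
The last sum is a martingale, bounded in mean square by \eqref{sum}. By Doob's
inequality and \eqref{sup}, the suprema over $K$ of the norms of both sums are
integrable. Returning to the original coordinates proves \eqref{gap}. \qed

\paragraph{Proof of Theorem~\ref{thmred}.}
Use the slope $-A^\top y^\star-B(x^\star)$ to define $G$, and put
$b=T^{1/2}\big(B(x^\star+T^{1/2}x)-B(x^\star)\big)$. Then \eqref{star} gives
\eqref{coco}. Lemma~\ref{lem1} and inequalities \eqref{i1}, \eqref{i2}, \eqref{i4} hold
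for any vector $b$ determined by the state, and \eqref{i3} has weight zero. So Step~1
and the first paragraph of Step~2 apply unchanged. If \eqref{star} holds at every
solution, then $B(x^\star)$ is the same at all solutions, and the rest of Step~2 applies
too. \qed

\paragraph{Proof of Corollary~\ref{cor}.}
(a) Take all four weights equal to zero, so that $M=I\succeq N=I-\frac L2T\succ0$. The
left side of \eqref{cond} is at most
\[
 \|C^\top d\|^2_{N^{-1}}+\E\|\Xi d\|^2_{N^{-1}}
 =\E\big\|(T^{-1}-\tfrac L2I)^{-1/2}A^\top S^{1/2}QI_\bS d\big\|^2<\|d\|^2 .
\]
This also shows that $CC^\top\preceq CN^{-1}C^\top\prec I\preceq Q$.

For (b) and (c) we reduce to scalars. Put
\[
 X=1+2\mu-(\lambda+\mu)\gamma-\kappa\ell,\qquad Y=X-\tfrac12(1+\mu-\kappa)^2\ell .
\]
By \eqref{eso} we have $\|C\|^2\le\gamma$, so $M\succeq XI$ and $N\succeq YI$. If $Y>0$,
let
\[
 \rho=\gamma\max\Big\{\frac{(1-\lambda)^2}{Y},\frac{(1+\mu+\zeta)^2}{X+2\zeta}\Big\},
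 \qquad \zeta'=\frac{\zeta}{1+\mu+\zeta}\le1 .
\]
The left side of \eqref{cond} is at most
$(\rho/\gamma)\,\E\|C^\top d+\Xi d+\zeta'\Xi Pd\|^2$. By Minkowski's inequality and
\eqref{eso}, applied to $d$ and to $Pd$, this is at most
$\rho(1+\zeta'\bar p)^2\|d\|^2$. It therefore suffices that
\begin{equation}\label{scalar}
 Y>0,\qquad \rho(1+\zeta'\bar p)^2<1-2\mu\bar p,\qquad \gamma+\mu<1/\bar p .
\end{equation}

(b) Take $\mu=\kappa=\zeta=0$. Then \eqref{scalar} follows from $(1+\lambda)\gamma<1$
and $(1-\lambda+\lambda^2)\gamma<1-\ell/2$. If $\gamma<\frac23$, choose
$\lambda=\frac12$. Otherwise choose $\lambda$ slightly below $(1-\gamma)/\gamma$; at that
value the second inequality reads $\ell<2(1-\gamma)(3\gamma-1)/\gamma$.

(c) Let $\gamma_0=\gamma_\star(\ell)$, and let $X_0,Y_0$ be the values of $X,Y$ at
$\gamma=\gamma_0$. We exhibit nonnegative weights with $\lambda<1$ and
\begin{equation}\label{tight}
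 1+\mu+\zeta=X_0+2\zeta=1/\gamma_0,\qquad Y_0=(1-\lambda)^2\gamma_0 .
\end{equation}
Both arcs of the curve are parametrized by $0<t\le\sqrt2-1$.

On the cubic arc, the substitution $\gamma_0=1/(1+t)$ turns \eqref{cubic} into
\begin{equation}\label{param}
 \ell=\frac{4t}{(1+t)(1+t^2)},
\end{equation}
which increases from $0$ to $1$ on this interval. Take $\lambda=t$, $\mu=t^2$,
$\kappa=0$ and $\zeta=t-t^2$. Then
\[
 X_0=1-t+2t^2,\qquad Y_0=X_0-\frac{2t(1+t^2)}{1+t}=\frac{(1-t)^2}{1+t},
\]
and \eqref{tight} holds.

On the elliptic arc, $\gamma_0=2t/(1+t^2)$ and $\ell=2(1-t)/(1+t^2)$, which covers
$[1,2)$. Take
\[
 \lambda=\frac{1-t^2}2,\quad \kappa=\frac{(1+t^2)(1-2t-t^2)}{4t},\quad
 \mu=\kappa+t^2,\quad \zeta=\frac{(1+t^2)(1-t)^2}{4t}.
\]
Here $\kappa\ge0$ because $t\le\sqrt2-1$. Using $(\lambda+t^2)\gamma_0=t$ and
$2-\gamma_0-\ell=2t^2/(1+t^2)$, we find
\[
 X_0=1-t+2t^2+\frac{2t^2\kappa}{1+t^2}=\frac{(1+t^2)(2-t)}2,\qquad
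 Y_0=X_0-(1+t^2)(1-t)=\frac{t(1+t^2)}2,
\]
and \eqref{tight} holds again.

Now let $\gamma<\gamma_0-2\bar p$. Then $X\ge X_0$ and $Y\ge Y_0>0$, so
$\rho\le\gamma/\gamma_0$ by \eqref{tight}. Also $1+\mu\le1/\gamma_0<1/(2\bar p)$. This
gives the third condition in \eqref{scalar}, and the second follows from
\[
 \rho<1-\frac{2\bar p}{\gamma_0}\le1-2(1+\mu)\bar p\le(1-2\mu\bar p)(1-2\bar p)
 \le\frac{1-2\mu\bar p}{(1+\bar p)^2}.
\]
This proves the corollary. \qed

\subsection{Sharpness proof}

We now prove Theorem~\ref{sharp}; the notation of this subsection is local. The example
has one stiff coordinate $z$, shared by all blocks, and weakly coupled flat coordinates
$w$. Sampling turns the slow oscillation of $w$ into noise in $z$. The gradient step
amplifies this noise, which then feeds the oscillation.

\emph{Step 1: parameters.} Let $p=1/n$. In case (a) put $\gamma_0=\gamma_E(\ell)$ and
$\beta=\ell$. In case (b) put $\gamma_0=1/(1+t)$ and $\beta=2t/(1-t^2)$, with
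$t<\sqrt2-1$ given by \eqref{param}. Let $\chi_0=\beta-\beta^2/\ell$ and
$s_0=\beta+\gamma_0$. In both cases $0<\beta<2$ and
\begin{equation}\label{crit}
 s_0\ge1,\qquad \gamma_0^2+2\gamma_0\chi_0=s_0(2-s_0).
\end{equation}
Indeed, in (a) we have $\chi_0=0$, and the identity is the equation of the ellipse. In
(b),
\[
 s_0=\frac1{1-t},\qquad \chi_0=\frac{t(1-2t-t^2)}{(1-t)^2(1+t)}>0,
\]
and both sides of the identity equal $(1-2t)/(1-t)^2$.

For $0<\gamma<\hat\gamma:=(4-2\beta)/(2+p)$, put $s=\beta+\gamma$. Then
$4-2s-p\gamma>0$, and we define
\begin{equation}\label{Gamma}
 \Gamma:=\frac{2(1+p)\gamma^2+p\gamma(2-s)}{s(4-2s-p\gamma)}\ \ge\ \frac{\gamma^2}{s(2-s)} .
\end{equation}
We claim that $(1-p+2\chi_0/\gamma)\Gamma>1+2p$ for some
$\gamma<\min\{\hat\gamma,\bar\gamma\}$. If $\hat\gamma\le\bar\gamma$, let
$\gamma\uparrow\hat\gamma$, so that $\Gamma\to\infty$. Otherwise take
$\gamma=m\gamma_0<\bar\gamma$ with $m>1+2p$. Then $(1-p)m\ge1$ since $p\le\frac12$, and
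$s(2-s)\le s_0(2-s_0)$ since $s\ge s_0\ge1$. By \eqref{crit},
\[
 (1-p+2\chi_0/\gamma)\Gamma\ge\frac{(1-p)m^2\gamma_0^2+2m\gamma_0\chi_0}{s_0(2-s_0)}\ge m>1+2p .
\]
Fix such a $\gamma$. Let $\chi=0$ in (a), and take $\chi\in(0,\chi_0)$ close to $\chi_0$
in (b), so that
\begin{equation}\label{gain}
 a_0\Gamma>1+2p,\qquad a_0:=1-p+2\chi/\gamma .
\end{equation}

\emph{Step 2: the problem.} Let $x=(z,w)$ with $z\in\R$ and $w$ in the subspace of
$\R^n$ where $\sum_iw_i=0$. Let $q_i$ be the projection of the $i$-th unit vector onto
this subspace, so $\|q_i\|^2=1-p$. Take $g=0$, $f^*=0$ and
\[
 A_ix=\sqrt{\gamma p}\,(z+\eps w_i),\qquad
 B(z,w)=\Big(\beta z,\ -\frac{\chi z^2w}{\|w\|^2+\Theta z^2}\Big),\quad B(0)=0 .
\]
For small $\eps>0$ we have $n\|A_i\|^2\le\gamma(1+\eps^2)\le\bar\gamma$. The map $A$ is
invertible, so the origin is the only solution. In (a), $B=\nabla h$ for
$h=\ell z^2/2$, and we set $\Theta=1$. In (b), $B$ is continuous, and
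\[
 \la B(x),x\ra\ge(\beta-\chi)z^2,\qquad \|B(x)\|^2\le\Big(\beta^2+\frac{\chi^2}{4\Theta}\Big)z^2 .
\]
As $\chi<\chi_0$, we can fix $\Theta$ so large that \eqref{star} holds with $L=\ell$.

Describe the state $(x^k,y^{k-1})$ by $z$, $\omega=\eps w$ and $(c,e)=A^\top y^{k-1}$,
and let $\bz=(z,c)^\top$. If block $i$ is drawn and $\phi=z+\omega_i$, the transition is
\begin{equation}\label{dyn}
 \bz^+=R\bz+\omega_i\bz_0,\qquad e^+=e+\eps p\gamma\phi q_i,\qquad
 \omega^+=\omega-\eps e-\eps^2(1+p)\gamma\phi q_i+\varrho,
\end{equation}
where
\[
 R=\begin{pmatrix}1-s-p\gamma&-1\\p\gamma&1\end{pmatrix},\qquad
 \bz_0=\gamma\begin{pmatrix}-1-p\\p\end{pmatrix},\qquad
 \varrho=\frac{\chi\eps^2z^2\omega}{\|\omega\|^2+\Theta\eps^2z^2}.
\]
Conditionally on the state, $\E\omega_i=0$, $\E\omega_i^2=p\|\omega\|^2$ and
$\E\phi q_i=p\omega$.

The characteristic polynomial of $R$ takes the positive values $p\gamma$ at $1$ and
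$4-2s-p\gamma$ at $-1$, and $|\det R|=|1-s|<1$. So $R$ has spectral radius less than
one. The matrix $\Sigma=\sum_{j\ge0}R^j\bz_0\bz_0^\top(R^\top)^j$ solves
$\Sigma=R\Sigma R^\top+\bz_0\bz_0^\top$. The $(2,2)$ entry and the sum of the first
column of this equation give
\[
 \Sigma_{12}=-\tfrac12p\gamma(\Sigma_{11}+1),\qquad
 \Sigma_{11}+\Sigma_{12}=(1-s)\big((1-s-p\gamma)\Sigma_{11}-\Sigma_{12}\big)+(1+p)\gamma^2 .
\]
Eliminating $\Sigma_{12}$ and comparing with \eqref{Gamma}, we get
\begin{equation}\label{h2}
 \sum_{j\ge0}(R^j\bz_0)_1^2=\Sigma_{11}=\Gamma .
\end{equation}

\emph{Step 3: an invariant cone.} Choose a norm on $\R^2$ with $\|R\|_*=r_0<1$, and let
\[
 \mathcal K=\big\{\|\bz\|_*\le K_0(\|\omega\|+\sqrt\eps\|e\|)\big\},\qquad
 K_0=\frac{2\|\bz_0\|_*}{1-r_0}.
\]
Write $\Lambda=\|\omega\|+\|e\|$. Implied constants below do not depend on $\eps$ or on
the state. On $\mathcal K$ we have $\|\bz\|=O(\Lambda)$ and
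\begin{equation}\label{rho}
 \|\varrho\|=O(\eps^{3/2}\Lambda),\qquad \la\varrho,\omega\ra=\chi\eps^2z^2+O(\eps^3\Lambda^2).
\end{equation}
To see this, suppose first that $\|\omega\|\ge\sqrt\eps\|e\|$. Then $z=O(\|\omega\|)$,
and \eqref{rho} holds even with $\eps^2$ and $\eps^4$ in the error terms. Otherwise
$z=O(\sqrt\eps\Lambda)$, and \eqref{rho} follows from
$\|\varrho\|\le\chi\eps|z|/(2\sqrt\Theta)$ and $0\le\la\varrho,\omega\ra\le\chi\eps^2z^2$.

By \eqref{dyn} and \eqref{rho}, one transition changes $\omega$ and $e$ by
$O(\eps\Lambda)$. It therefore multiplies $\|\omega\|+\sqrt\eps\|e\|$ by at least
$1-O(\sqrt\eps)$. On the other hand,
$\|\bz^+\|_*\le\frac{1+r_0}2K_0(\|\omega\|+\sqrt\eps\|e\|)$. So $\mathcal K$ is invariant
under every transition when $\eps$ is small.

\emph{Step 4: growth.} We construct a quadratic form that increases in expectation, as
in Chetaev's instability method. On $\mathcal K$, \eqref{dyn} and \eqref{rho} give
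\begin{align*}
 \E\|e^+\|^2-\|e\|^2&=2\eps p^2\gamma\la\omega,e\ra+\eps^2p^2\gamma^2(1-p)(z^2+p\|\omega\|^2),\\
 \E\|\omega^+\|^2-\|\omega\|^2&=-2\eps\la\omega,e\ra
 +\eps^2\big(\|e\|^2-2p(1+p)\gamma\|\omega\|^2+2\chi z^2\big)+O(\eps^{5/2}\Lambda^2),\\
 \E\la\omega^+,e^+\ra-\la\omega,e\ra&=\eps\big(p^2\gamma\|\omega\|^2-\|e\|^2\big)+O(\eps^{3/2}\Lambda^2).
\end{align*}
For $0<\eta<1$ define
\[
 J=\frac{\|e\|^2+p^2\gamma\|\omega\|^2+\eps(1-\eta)p^2\gamma\la\omega,e\ra}{(\eps p\gamma)^2},
 \qquad U(\bz)=\sum_{j\ge0}\big((R^j\bz)_1^2-\eta\|R^j\bz\|^2\big).
\]
Then
\begin{align*}
 \E J^+-J&=a_0z^2-(1+2p+\eta p)\,p\|\omega\|^2+\frac\eta\gamma\|e\|^2+O(\sqrt\eps\Lambda^2),\\
 \E U(\bz^+)-U(\bz)&=-z^2+\eta\|\bz\|^2+U(\bz_0)\,p\|\omega\|^2 .
\end{align*}
For $\mathcal J=J+a_0U$ the terms in $z^2$ cancel:
\[
 \E\mathcal J^+-\mathcal J=a_0\eta\|\bz\|^2+\frac\eta\gamma\|e\|^2
 +\big(a_0U(\bz_0)-1-2p-\eta p\big)p\|\omega\|^2+O(\sqrt\eps\Lambda^2).
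\]
By \eqref{h2}, $U(\bz_0)\to\Gamma$ as $\eta\to0$. By \eqref{gain} we can fix $\eta$ so
that the coefficient of $\|\omega\|^2$ is positive. Then fix $\eps$ so small that the
right side is at least a positive multiple of $\|\bz\|^2+\|\omega\|^2+\|e\|^2$. Since
$\mathcal J$ is a quadratic form, $\E\mathcal J^+\ge(1+c_1)\mathcal J$ on $\mathcal K$
for some $c_1>0$.

Start from $x^0=(0,w^0)$ with $w^0\ne0$, and $y^0=0$. Then $x^1=x^0$, so the first state
lies in $\mathcal K$ and has $\mathcal J>0$. Hence the expectation of $\mathcal J$, and
with it the second moment of the state, grows at least like $(1+c_1)^k$. This proves (b).

In case (a) we have $\varrho=0$, and the gap equals $\ell z_{(K)}^2/2$. The conditional
variance of $z^{k+1}$ is $(1+p)^2\gamma^2p\|\omega^k\|^2$, so $\E\|\omega^k\|^2$ is at
most a constant times $\E(z^{k+1})^2$. Solve the equations for $z^+$ and $\omega^+$ in
\eqref{dyn} for $c$ and $e$. This bounds the second moment of the $k$-th state by a
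constant times $\sum_{j=0}^2\E(z^{k+j})^2$. Hence $\limsup_k[\E(z^k)^2]^{1/k}>1$. As
$z^K=Kz_{(K)}-(K-1)z_{(K-1)}$, the same holds for $\E z_{(K)}^2$, which proves (a). \qed

\section{Numerical Comparison}

Table~\ref{tab} evaluates the bounds on $\gamma$ for a scalar primal step size. It
contains values of the formulas above; no imaging experiments are reported.

\begin{table}[h]
\centering
\begin{tabular}{l|ccccccc}
$\ell=\tau L$&0.25&0.5&0.75&1&1.25&1.5&1.75\\\hline
\citet{tang}: $1-\ell$&0.750&0.500&0.250&--&--&--&--\\
Corollary~\ref{cor}(a): $1-\ell/2$&0.875&0.750&0.625&0.500&0.375&0.250&0.125\\
Corollary~\ref{cor}(b), any sampling&0.935&0.864&0.782&0.667&0.500&0.333&0.167\\
Sufficient as $n\to\infty$: $\gamma_\star$&0.937&0.872&0.801&0.707&0.571&0.411&0.224\\
Necessary as $n\to\infty$: $\gamma_E$&0.974&0.911&0.821&0.707&0.571&0.411&0.224
\end{tabular}
\caption{Bounds on the step-size product $\gamma$ for convex problems.}
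\label{tab}
\end{table}

On $0<\ell<1$ the largest ratio $\gamma_E/\gamma_\star$ is numerically about $1.046$.
Near $\ell=0$, both (b) and $\gamma_\star$ behave like $1-\ell/4$, compared with
$1-\ell$ in the earlier condition.

For $\ell\ge1$, the bound $(4-2\ell)/3$ in (b) is the best one valid for all samplings.
Indeed, for $n=1$ and $\Phi=\ell z^2/2+\sqrt\gamma\,zy$, the iteration matrix is $R$ with
$p=1$ and $\beta=\ell$, and it has an eigenvalue below $-1$ when $2\ell+3\gamma>4$. (For
$\ell=0$ this is the usual example for the constant $4/3$; see \citealp{liyan,bug}.) In
this range, sampling from many blocks thus tolerates a strictly larger $\gamma$ than the
deterministic method does.

\section{Conclusion}

TOS-SPDHG retains its ergodic $O(1/K)$ rate well beyond $\ell+\gamma<1$. On the larger
region the rate holds almost surely and for the restricted gap, and the iterates
converge. For $1\le\ell<2$ the threshold for uniform serial sampling is an ellipse, up to
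$2/n$. For $\ell<1$ the cubic \eqref{cubic} is the threshold for mean-square boundedness
under \eqref{star}, with the same accuracy. The analysis also proves convergence of
TOS-SPDHG-RED with nonexpansive denoisers.

Three questions remain open. The operator in Theorem~\ref{sharp}(b) is not a gradient, so
for convex problems with $\ell<1$ we only place the limiting threshold between
$\gamma_\star$ and $\gamma_E$. Our examples diverge in expectation, and we do not claim
that they diverge almost surely. Finally, the equivariant variant TOS-SPDHG-eRED draws a
random transform whose noise need not vanish at a solution, and it is not covered here.

\end{document}
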